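# Sharp Sample-Size Thresholds for Euclidean Local Lipschitz Optimization with Equal Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

Classification-based optimization is known to minimize *Local Lipschitz* functions with polynomially many queries, provided that its learner meets certain conditions. This paper determines the cost when no such learner is assumed. We consider functions whose optimality gap lies between $L_2\|x-x^*\|_2^\beta$ and $L_1\|x-x^*\|_2^\beta$, with $x^*$ in the unit ball of $\mathbb R^n$. Put $\kappa=(L_1/L_2)^{1/\beta}>1$ and $c=(\kappa+\kappa^{-1})/2$. For every fixed $\kappa$, halving the distance to $x^*$ takes $c^n$ queries, up to factors polynomial in $n$.

We then study algorithms that evaluate $b^n$ solutions per iteration, for fixed $b$ and large $n$, when the minimum value is known and queries may leave the ball. A halving takes exponentially many iterations if $b<c$, and a number independent of $n$ if $b>c$. The optimal error after one iteration tends to $\min\{1,(\kappa-\kappa^{-1})/\sqrt{2(b^2-1)}\}$. For deterministic algorithms and any fixed number of iterations, we determine the error within a factor of at most $\sqrt2$ per further iteration.

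## Introduction

Many derivative-free methods work in iterations: they evaluate a sample of solutions, infer a region that should contain good ones, and sample again. Yu, Qian, and Hu (2016) analyzed this scheme when a classifier describes the region. They obtained polynomial query bounds for Local Lipschitz functions, under conditions on the *error-target dependence* and *shrinking rate* of the classifier. Later analyses also place conditions on the learner or its hypothesis class (Hu, Qian, and Yu 2017; Hashimoto, Yadlowsky, and Duchi 2018; Han et al. 2025). It remains to ask how large the samples must be, and how fast the region can shrink, for the best possible algorithm.

When the two exponents in the Local Lipschitz condition agree, geometric convergence is well known. It follows from optimistic optimization (Munos 2011), and it has been studied for functions between two quadratics (Luo, Xu, and Dong 2020; Bazarova, Beznosikov, and Gasnikov 2020). Refining a net around the best solution, for example, halves the distance to the minimizer with $(1+4\kappa)^n$ queries. Moran and Nesterova (2025) study the closely related problem of locating a point from approximate distances. They show that the error decays geometrically under multiplicative noise, and they use Jung's theorem to find the limiting error under additive noise. On the negative side, Singer and Vondrák (2015) and Risteski and Li (2016) prove lower bounds for approximately convex functions by hiding a random direction behind a default answer. We borrow that device, as well as the use of Jung's theorem.

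To our knowledge, earlier work determines neither the base of the exponential dependence on $n$ nor the trade-off between sample size and iterations. For equal exponents and a minimizer in the Euclidean unit ball, this paper makes two contributions:

- We show that the base is exactly the arithmetic mean of $\kappa$ and $\kappa^{-1}$, for every $\kappa>1$. The lower bound allows randomization and derivatives. The matching algorithm is deterministic and only compares solutions.

- With known minimum value and unrestricted query points, we find two sharp thresholds for the sample size $b^n$ as $n\to\infty$. Above the arithmetic mean of $\kappa$ and $\kappa^{-1}$, a bounded number of iterations halves the error. A single iteration reduces the error precisely when $b$ exceeds their quadratic mean. We compute that reduction exactly and bound the reduction over several iterations.

The bounds count queries, and our algorithms may need exponential computation between queries. The following sections give the background, the theoretical study, the algorithm and the conclusion. Proofs are in the appendix.

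## Background

Let $n\ge2$, let $\|\cdot\|$ be the Euclidean norm, and let $B(p,a)$ be the closed ball with center $p$ and radius $a$. Write $\mathbb B=B(0,1)$, let $\omega$ be its volume, and let $\#V$ be the size of a finite set $V$. The next definition is the equal-exponent case of Definition 4 of Yu, Qian, and Hu (2016).

**DEFINITION 1** (Local Lipschitz with Distortion $\kappa$)
*Fix known constants $\beta>0$ and $L_1>L_2>0$, and let $\kappa=(L_1/L_2)^{1/\beta}$. For $X\supseteq\mathbb B$, the class $\mathcal F_\kappa(X)$ consists of all $f:X\to\mathbb R$ for which some $x^*\in\mathbb B$ satisfies*
$$L_2\|x-x^*\|^\beta\le f(x)-f(x^*)\le L_1\|x-x^*\|^\beta\qquad(x\in X).$$

With $F(x)=((f(x)-f(x^*))/L_1)^{1/\beta}$, the condition becomes
$$F(x)\le\|x-x^*\|\le\kappa F(x).\tag{1}$$
A number satisfying (1) in place of $F(x)$ is a *valid answer* at $x$ for $x^*$. Any choice of valid answers defines a member $L_1F^\beta$ of the class. Moreover,
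$$f(x)\le f(x')\ \Longrightarrow\ \|x-x^*\|\le\kappa\|x'-x^*\|.\tag{2}$$

**DEFINITION 2** ($(m,T)$-Algorithm)
*An $(m,T)$-algorithm runs for $T$ iterations. In each, it queries at most $m$ points, chosen using the answers of earlier iterations. It then outputs a point $\tilde x$. Its error is $\|\tilde x-x^*\|$.*

This covers classification-based optimization with any learner, counting the initial sample as an iteration. The *$(\epsilon,\delta)$-query complexity* is the number of queries needed to obtain $f(\tilde x)-f(x^*)\le\epsilon$ with probability at least $1-\delta$. For $r=(\epsilon/L_2)^{1/\beta}$, error at most $r$ is necessary for this accuracy, and error at most $r/\kappa$ is sufficient.

Throughout, we write
$$c=\frac{\kappa+\kappa^{-1}}2,\qquad s=\frac{\kappa-\kappa^{-1}}2,\qquad\text{so that } c^2-s^2=1.$$

We use three classical results in $\mathbb R^n$.

- A set of diameter $D$ has volume at most $\omega(D/2)^n$. This is the isodiametric inequality (see Gruber 2007).
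- A set of diameter $D$ lies in a ball of radius $D/\sqrt2$ (Jung 1901).
- For $P>1$ and $n\ge9$, a ball of radius $Pa$ can be covered by $O(n^{5/2}P^n)$ balls of radius $a$ (Rogers 1963).

The next two lemmas are also classical.

**LEMMA 1** (Apollonius Ball)
*Let $y\ne y'$, $u=(y-y')/\|y-y'\|$ and $a=\|y-y'\|/(2s)$. The set $A(y,y')=\{x:\|x-y'\|>\kappa\|x-y\|\}$ is the open ball of radius $a$ with center*
$$\tfrac12(y+y')+cau=y+(a/\kappa)u.$$

**LEMMA 2**
*A subset of a sphere in $\mathbb R^d$, $d\ge2$, with diameter at most $2a$ has surface measure at most that of a whole sphere of radius $a$.*

## Theoretical Study

We begin with the total number of queries.

**THEOREM 1**
*Let $0<r<1$. Suppose that a randomized algorithm makes at most $Q$ queries and, for every continuous $f\in\mathcal F_\kappa(\mathbb R^n)$ with $f(x^*)=0$, has error at most $r$ with probability at least $\pi$. Then*
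$$\pi\le12\,Q\,c^{-n}+2r^n.$$
*If $\pi>1/2$, then also*
$$Q+1\ge\frac12\left\lfloor\frac{c^n}{24}\right\rfloor\left\lfloor\frac{\ln(1/r)}{\ln(2cn)}\right\rfloor.$$
*Both bounds hold even if a query returns all existing derivatives of $f$ at the queried point.*

By restriction and rescaling, Theorem 1 applies to any domain containing a ball, including $[0,1]^n$. On the ball, its base is attained.

**THEOREM 2**
*For $f\in\mathcal F_\kappa(\mathbb B)$ and $0<r<1$, a deterministic $(m,T)$-algorithm achieves error at most $r$ with*
$$m=O(c^n n^2\ln n),\qquad T=O\big(n\ln(\kappa n)\,\lceil\log_2(1/r)\rceil\big).$$
*It queries only inside $\mathbb B$, uses only comparisons, and does not know $f(x^*)$. The implied constants are absolute.*

**COROLLARY 1**
*Let $\delta<1/2$, $c^n\ge96$ and $r=(\epsilon/L_2)^{1/\beta}\le1/(2cn)$. The optimal worst-case $(\epsilon,\delta)$-query complexity on $\mathcal F_\kappa(\mathbb B)$ is $c^n\ln(1/r)$, up to factors polynomial in $n$ and $\ln\kappa$.*

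**COROLLARY 2**
*Let $\kappa$ depend on $n$. Error $1/2$ is achievable on $\mathcal F_\kappa(\mathbb B)$ with probability $2/3$ and polynomially many queries if and only if $\kappa=1+O(\sqrt{\ln n/n})$.*

For example, take $\beta=2$, $L_2=1$, $L_1=4$ and $\epsilon=1/4$. Every algorithm with constant success probability needs $\Omega(1.25^n)$ queries. Hence no algorithm attains the polynomial conclusion of Corollary 2 of Yu, Qian, and Hu (2016) on the whole class. The conditions on the learner in that result cannot be removed.

We next study the number of iterations. From here on, the minimum value is known and queries may be placed anywhere in $\mathbb R^n$.

**THEOREM 3**
*Fix $\kappa>1$ and $b>1$, and let $m=\lfloor b^n\rfloor$. Consider $\mathcal F_\kappa(\mathbb R^n)$ with $f(x^*)$ known.*

1. *If $b<c$, then for every fixed $r<1$, a randomized $(m,T)$-algorithm needs $T=\Omega((c/b)^n)$ to achieve error $r$ with probability $1/2$.*
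2. *If $b>c$, there is $T_0=T_0(\kappa,b)$ such that, for all sufficiently large $n$ and all $0<r<1$, a deterministic $(m,\,T_0\lceil\log_2(1/r)\rceil)$-algorithm achieves error $r$.*

Above the threshold, we ask how much each iteration can gain.

**DEFINITION 3** (Optimal Radius)
*In the setting of Theorem 3, $E_n(T)$ is the infimum of the worst-case error over all deterministic $(\lfloor b^n\rfloor,T)$-algorithms.*

**THEOREM 4**
*Fix $\kappa>1$, $b>c$ and $T\ge1$. Let*
$$\rho=\frac{s}{\sqrt{b^2-1}},\qquad \bar\rho=\min\Big\{\sqrt2\,\rho,\ \frac{s}{b-2}\Big\},$$
*where the second term of the minimum is omitted if $b\le2$. As $n\to\infty$,*
$$\min\{1,\sqrt2\rho\}\,\rho^{T-1}-o(1)\ \le\ E_n(T)\ \le\ \sqrt2\rho\,\bar\rho^{\,T-1}+o(1).$$
*Since $E_n(1)\le1$, it follows that $E_n(1)\to\min\{1,\sqrt2\rho\}$. For $T=1$, randomized algorithms achieve any fixed smaller error with worst-case probability $o(1)$.*

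The condition $\sqrt2\rho<1$ is equivalent to $b>\sqrt{(\kappa^2+\kappa^{-2})/2}$. Thus there are three regimes. For $\kappa=2$, they are as follows.

| Sample size $b^n$ | Behavior for large $n$ |
|---|---|
| $b<1.25$ | A halving needs exponentially many iterations. |
| $1.25<b<\sqrt{17/8}\approx1.458$ | One iteration leaves error $1-o(1)$, but boundedly many halve it. |
| $b>\sqrt{17/8}$ | One iteration reduces the error by a constant factor. |

The ratio $\bar\rho/\rho$ is at most $\sqrt2$ and tends to $1$ as $b\to\infty$. Near the lower threshold, Theorems 3 and 4 match up to a logarithm.

**COROLLARY 3**
*In the setting of Theorem 3, fix $\kappa$ and let $b=c+\Delta$ with $\Delta>0$ small. For $n$ sufficiently large in terms of $\kappa$ and $\Delta$, the number of iterations needed to reach error $1/2$ deterministically is $\Omega(1/\Delta)$ and $O(\Delta^{-1}\ln(1/\Delta))$. The constants depend only on $\kappa$.*

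## The Two-Ball Elimination Algorithm

Theorem 2 rests on two facts. The first is that one comparison excludes one of two equal balls, once their centers are more than $2c$ radii apart.

**LEMMA 3**
*Let $\|p\|=\|p'\|$ and $\|p-p'\|>2ca$. There are $x,x'\in\mathbb B$ such that, for every $f\in\mathcal F_\kappa(\mathbb B)$,*
$$f(x)\le f(x')\Rightarrow x^*\notin B(p',a),\qquad f(x')\le f(x)\Rightarrow x^*\notin B(p,a).$$

The second is that a set of candidates without a small dense cluster admits two such balls, each holding roughly a $c^{-n}$ fraction of it. The appropriate radius is unknown, so we use a measure that treats all radii together.

Let $W\subseteq B(z,R)$ be finite, let $k\le\#W$, and put $a_0=R/(6\kappa)$. Call $k$ points in a ball of radius $a_0$ a *cluster*. For $p\in\Omega=B(z,(n+1)R)$, let $G(p)$ be the minimum of $nR$ and the distance from $p$ to its $k$-th nearest point of $W$. Define
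$$S(p)=\{y\in W:\|y-p\|<G(p)\},\qquad \mathrm d\mu=\frac{\mathrm dp}{\omega\,G(p)^n}.$$
Note that $\#S(p)\le k-1$. Given $C\ge1$, call $p,p'$ *far* if $\|p-p'\|>2C\max\{G(p),G(p')\}$. Set
$$\Lambda=1+n\ln(6\kappa n),\qquad H=e+2n^2C^{n-1}\big(6\kappa+\ln(6\kappa n)\big).\tag{3}$$

**LEMMA 4**
*Suppose that $W$ contains no cluster.*

*(a) Every $y\in W$ satisfies $\frac12\le\mu\{p:y\in S(p)\}\le\Lambda$.*

*(b) If a measurable set $U\subseteq\Omega$ contains no far pair of equal norm, then $\mu(U)\le H$.*

Algorithm 1 is one *phase*, which halves the radius of a ball known to contain $x^*$. It keeps a finite set $V$ of candidates. Each iteration groups at least half of them into clusters and pairs of distant balls (lines 5–12). A cluster is replaced by one representative, and a comparison discards one ball of each pair (lines 13–14).

---
**Algorithm 1** One phase of two-ball elimination

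**Input:** $z,R$ with $x^*\in B(z,R)$.

**Procedure:**

1. Let $a_0=R/(6\kappa)$, $\eta=a_0/n$, $C=(1+1/n)c$, and $H$ as in (3)
2. Let $V$ be a maximal $\eta$-separated subset of $\mathbb B\cap B(z,R)$, and $P=\emptyset$
3. **while** $V\neq\emptyset$ **do**
4. &emsp;Let $N=\#V$, $k=\lceil N/(4H)\rceil$, $W=V$
5. &emsp;**while** $\#W\ge N/2$ **do**
6. &emsp;&emsp;**if** $W$ contains a cluster **then**
7. &emsp;&emsp;&emsp;Add one of its points to $P$, and delete the cluster from $W$ and $V$
8. &emsp;&emsp;**else**
9. &emsp;&emsp;&emsp;Find $a\ge a_0$, points $p,p'$ of equal norm with $\|p-p'\|>2Ca$, and $k$-element sets $Y\subseteq W\cap B(p,a)$, $Y'\subseteq W\cap B(p',a)$
10. &emsp;&emsp;&emsp;Delete $Y,Y'$ from $W$, and store them with the points $x,x'$ of Lemma 3 for radius $a+\eta$
11. &emsp;&emsp;**end if**
12. &emsp;**end while**
13. &emsp;Query the new points of $P$ and all newly stored $x,x'$
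14. &emsp;For each new pair, delete $Y'$ from $V$ if $f(x)\le f(x')$, and delete $Y$ otherwise
15. **end while**
16. **return** $\mathrm{argmin}_{x\in P}f(x)$

---

An iteration removes a constant fraction of $V$. For Theorem 3, we replace lines 4–14 by a step that leaves only an exponentially small fraction. That step chooses its queries from single balls, without knowing which other balls will survive. It is given in Lemma 5 of the appendix.

## Conclusion

For Local Lipschitz functions with equal exponents on the Euclidean ball, the query complexity has exponential base $(\kappa+\kappa^{-1})/2$. With known minimum value and unrestricted queries, this base separates sample sizes that require exponentially many iterations from those that require boundedly many. The quadratic mean of $\kappa$ and $\kappa^{-1}$ is the threshold for progress in one iteration.

We have not determined the exact limit of $E_n(T)$ for $T\ge2$, and our lower bound for that quantity concerns deterministic algorithms. The exact base on a box, with the minimizer allowed on its boundary, also remains open.

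## Appendix

### Proofs of Lemmas 1–4

**Lemma 1.** Translate so that $y=sau=-y'$. Since $(\kappa^2+1)/(\kappa^2-1)=c/s$,
$$\kappa^2\|x-y\|^2-\|x-y'\|^2=(\kappa^2-1)\big(\|x-cau\|^2-a^2\big).$$
The two expressions for the center agree because $c-s=1/\kappa$. ∎

**Lemma 2.** If the set lies in a hyperplane, it has surface measure zero. Otherwise it lies on the boundary of its closed convex hull, a convex body of diameter at most $2a$. By Cauchy's formula (see Gruber 2007), surface area is a dimensional constant times the mean volume of the projections onto hyperplanes. By the isodiametric inequality, each projection has volume at most that of the projection of a ball of radius $a$. ∎

**Lemma 3.** Put $a'=\|p-p'\|/(2c)>a$ and $u=(p-p')/\|p-p'\|$. Let $x_0=\frac12(p+p')+sa'u$ and $x_0'=\frac12(p+p')-sa'u$. By Lemma 1,
$$\|y-x_0'\|>\kappa\|y-x_0\|\qquad\text{for } y\in B(p,a),\tag{4}$$
and symmetrically for $B(p',a)$.

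Since $p+p'\perp u$, the points $x_0,x_0'$ have a common norm $t$. If $t\le1$, take them as $x,x'$. Otherwise take $x=x_0/t$ and $x'=x_0'/t$. Then
$$\|y-x_0\|^2=t\|y-x\|^2+(t-1)(t-\|y\|^2),$$
and the same identity holds for the primed points. For $y\in\mathbb B$, the common last term is nonnegative, so (4) remains true for $x,x'$. The claim now follows from (2). ∎

**Lemma 4.** The function $G$ is 1-Lipschitz, and $a_0<G\le nR$.

(a) For a unit vector $u$, let $t_0\le nR$ be the least $t$ with $G(y+tu)=t$. For $t<t_0$ we have $t<G(y+tu)\le2t_0-t$. Integrate in polar coordinates about $y$. The required measure is at least the average over $u$ of
$$n\int_0^{t_0}\frac{t^{n-1}\,\mathrm dt}{(2t_0-t)^n}=n\int_0^1\frac{v^{n-1}}{1+v}\,\mathrm dv\ge\frac12,$$
where $v=t/(2t_0-t)$.

Conversely, $y\in S(p)$ implies $\|p-y\|<nR$ and $G(p)\ge\max\{a_0,\|p-y\|\}$. Integration gives the upper bound $1+n\ln(nR/a_0)=\Lambda$.

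(b) For $a<nR$, the set $U_a=U\cap\{G\le a\}$ lies in $B(z,R+a)$. Its intersection with each sphere about the origin has diameter at most $2Ca$. Lemma 2 and integration over the radius give
$$\mathrm{vol}(U_a)\le2(R+a)\,n\omega(Ca)^{n-1}.$$
Now $G^{-n}=(nR)^{-n}+n\int_{a_0}^{nR}\mathbb I[G\le a]\,a^{-n-1}\,\mathrm da$. Therefore
$$\mu(U)\le(1+1/n)^n+2n^2C^{n-1}\int_{a_0}^{nR}\frac{R+a}{a^2}\,\mathrm da\le H.\qquad∎$$

### Proof of Theorem 1

*A default answer.* Let $\tau=s/c$, so that $1+\tau=\kappa^2(1-\tau)$ and $1-\tau^2=c^{-2}$. For $\|y\|\le R$, consider
$$g(x)=\sqrt{(1-\tau)(\|x\|^2+R^2)}.$$
We have the identities
$$\|y\mp\tau x\|^2=(1\mp\tau)\|y\|^2\pm\tau\|y-x\|^2\mp\tau(1\mp\tau)\|x\|^2.$$
If $\|x-y\|<g(x)$, the upper signs give $\|y-\tau x\|<R/c$. If $\|x-y\|>\kappa g(x)$, the lower signs give $\|y+\tau x\|<R/c$. Thus $g(x)$ is valid for every $y\in B(0,R)$ outside two open balls of radius $R/c$.

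*The random function.* Fix $J\ge1$. Let $\xi=1/(2cn)$, $R_j=\xi^j$ and $z_0=0$. Draw $z_{j+1}$ uniformly from $B(z_j,(1-\xi)R_j)$, and let $x^*=z_J$. The balls $B(z_j,R_j)$ are nested. For $0\le j<J$, define
$$g_j(x)=\sqrt{(1-\tau)(\|x-z_j\|^2+R_j^2)},$$
$$d_j(x)=\min_\pm\|z_{j+1}-z_j\pm\tau(x-z_j)\|-R_j/c.$$
If $d_j(x)\ge R_{j+1}$, then $g_j(x)$ is valid for every point of $B(z_{j+1},R_{j+1})$.

Let $\phi_j$ be $d_j/R_{j+1}-1$, clipped to $[0,1]$. Define
$$F_J(x)=\|x-x^*\|,\qquad F_j=\phi_jg_j+(1-\phi_j)F_{j+1}.$$
The valid answers at a point form an interval, so $F_0$ satisfies (1). Hence $f=L_1F_0^\beta$ is a continuous member of the class.

Call $x$ *$j$-blind* if $d_j(x)>2R_{j+1}$. This notion has three properties.

1. If $x$ is $j$-blind, then $F_j=g_j$ near $x$. So the value and derivatives of $f$ at $x$ are determined by $z_0,\dots,z_j$.
2. Given $z_0,\dots,z_j$, a fixed $x$ fails to be $j$-blind with probability at most
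$$2\Big(\frac{1/c+2\xi}{1-\xi}\Big)^n\le4e\,c^{-n}<12c^{-n}.$$
3. No $x\in B(z_{j+1},R_{j+1})$ is $j$-blind, because $g_j(x)>0$ is not valid for the point $x$ itself.

Fix the algorithm's random seed. It suffices to bound its success probability over the random function.

*The first bound.* Take $J=1$, and run the algorithm with answers from $L_1g_0^\beta$. This fixes its queries and output. The true run differs with probability at most $12Qc^{-n}$. The fixed output is within $r$ of $z_1$ with probability at most $(r/(1-\xi))^n\le2r^n$.

*The second bound.* Take $J=\lfloor\ln(1/r)/\ln(2cn)\rfloor$ and $q=\lfloor c^n/24\rfloor$. We may assume both are positive. Count the output as one more query, and extend the run with arbitrary queries.

Stage 0 begins with the first query. Stage $j$ ends at its first query that is not $j$-blind. That query, before it is answered, also begins stage $j+1$. By property 3, a query within $r\le R_J$ of $x^*$ ends all remaining stages.

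By property 1 and induction, the history at the start of stage $j$ is determined by $z_0,\dots,z_j$. So is the sequence of queries made as long as all are $j$-blind. Call the stage *long* if it does not end within its first $q$ queries, and count stages that are never reached as long. By property 2, stage $j$ is long with conditional probability at least $1/2$.

The number of long stages therefore stochastically dominates a binomial variable with parameters $J$ and $1/2$. It is at least $J/2$ with probability at least $1/2$. Each long stage requires at least $q$ new queries. If $Q+1<qJ/2$, the success probability is consequently at most $1/2$. ∎

### Proofs of Theorem 2 and Corollaries 1 and 2

We first check that line 9 can be executed. Here $k-1<N/(4H)<\#W$, and $W$ has no cluster. If $\Omega$ contained no far pair of equal norm, Lemma 4 would give
$$N/4\le\#W/2\le\int\#S\,\mathrm d\mu\le(k-1)H<N/4.$$
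So such a pair $p,p'$ exists. Let $a=\max\{G(p),G(p')\}$. Since $\Omega$ has diameter $2(n+1)R\le2CnR$, we have $a<nR$. Thus each of the disjoint balls $B(p,a)$ and $B(p',a)$ contains at least $k$ points of $W$. Also $Ca\ge c(a+\eta)$, so Lemma 3 applies in line 10.

The inner loop runs at most $N/k\le4H$ times, so an iteration makes at most $8H$ queries. As $\kappa\le2c$, this is $O(c^nn^2\ln n)$. At least half of the points removed from $W$ are removed from $V$, so $V$ loses at least a quarter of its points. Initially $\#V\le(1+2R/\eta)^n=(1+12\kappa n)^n$. A phase therefore has $O(n\ln(\kappa n))$ iterations.

Some initial candidate $y_0$ is within $\eta$ of $x^*$. By Lemma 3, line 14 never deletes it. It is therefore deleted in line 7, and $P$ contains a point within $2a_0+\eta\le3a_0$ of $x^*$. By (2), the returned point is within $3\kappa a_0=R/2$ of $x^*$. Starting from $B(0,1)$ and running $\lceil\log_2(1/r)\rceil$ phases proves Theorem 2.

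Corollary 1 follows from the second bound of Theorem 1 and from Theorem 2 with error $r/\kappa$, since $\ln(\kappa/r)\le2\ln(1/r)$. Corollary 2 follows from the first bound of Theorem 1, Theorem 2, and the identity $c=1+(\kappa-1)^2/(2\kappa)$. ∎

### Proof of Theorem 3

Part 1 follows from the first bound of Theorem 1 with $Q=mT$.

For part 2, put $C=(b+c)/2$, and define $\kappa'>\kappa$ by $2C=\kappa'+1/\kappa'$. Keep $a_0=R/(6\kappa)$ and the notation (3). Say that $x$ *resolves* a pair $(y,y')$ if
$$\|x-y'\|\ge\kappa'\|x-y\|\quad\text{and}\quad\|x-y'\|\ge(\kappa'-1)a_0.$$

**LEMMA 5**
*Let $K\ge1$ and $k=\lceil N/(8KH)\rceil$. Let $W\subseteq B(z,R)$ have at most $N$ points and no cluster. There is a set of $O(\Lambda^4K^5H\ln(2N))$ points such that every $V'\subseteq W$ with $\#V'\ge N/K$ contains a pair resolved by one of them.*

*Proof.* We may assume $\#W\ge N/K$, so that $k\le\#W$. As there is no cluster, $k\ge2$. Hence
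$$k-1\ge\frac{N}{16KH},\qquad k<\frac{N}{4KH}.$$
For almost every $p$ with $G(p)<nR$, the distances from $p$ to the points of $W$ are distinct, and $\#S(p)=k-1$. Lemma 4(a) gives $\mu\{G<nR\}\le\Lambda N/(k-1)$. Also $\mu\{G=nR\}\le e$. Thus
$$\mu(\Omega)\le M:=17\Lambda KH.$$
Put $w=N/(32KM)$, so that $k/w\le136\Lambda K$.

*Step 1: a short list for each $p$.* Call a closed ball *admissible for $p$* if its center is within $G(p)/\kappa'$ of $p$. Radius zero is allowed. While at least $w$ points of $S(p)$ are uncovered, list an admissible ball of least radius that contains at least $w$ uncovered points of $S(p)$. The list has at most $k/w$ balls, with nondecreasing radii, and it does not depend on $V'$. Breaking ties lexicographically makes all objects below semialgebraic, hence measurable.

*Step 2: many points $p$ are useful.* Fix $V'$, and write $N'=\#V'$ and $S'(p)=S(p)\cap V'$. Call $p$ *rich* if $\#S'(p)\ge4w$. For rich $p$, let $h(p)$ be the least radius of an admissible ball containing at least half of $S'(p)$. Call a rich $p$ *useful* if it is far from some rich $p'$ with $h(p')\ge h(p)$.

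By Lemma 4(a), $\int\#S'\,\mathrm d\mu\ge N'/2$. Points that are not rich contribute at most $4wM\le N'/8$. Rich points that are not useful contain no far pair, so by Lemma 4(b) they contribute at most $(k-1)H\le N'/8$. The useful points therefore have measure at least $N'/(4k)\ge H$.

*Step 3: the list of a useful point resolves many pairs.* Let $p$ be useful, with partner $p'$. The ball defining $h(p)$ contains at least $2w$ points of $S'(p)$. Listed balls of radius at most $h(p)$ leave fewer than $w$ of these uncovered, since otherwise another such ball would have been listed. So some listed ball of radius at most $h(p)$ contains a set $Y\subseteq V'$ of at least $w^2/k$ points. Let $x$ be its center.

Put $a=G(p')$ and $t=\|x-p'\|$. Since $p,p'$ are far and $\|x-p\|\le G(p)/\kappa'$, we have $t>\kappa'a$. The inverted point
$$x'=p'+(a/t)^2(x-p')$$
is within $a/\kappa'$ of $p'$. By the minimality of $h(p')$, the set
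$$Y'=\{y'\in S'(p'):\|y'-x'\|\ge h(p')\}$$
contains at least half of $S'(p')$. Thus $\#Y'\ge2w\ge w^2/k$. For $y'\in Y'$, direct expansion gives
$$\|y'-x\|^2-\frac{t^2}{a^2}\|y'-x'\|^2=\Big(\frac{t^2}{a^2}-1\Big)\big(a^2-\|y'-p'\|^2\big)\ge0.$$
Hence $\|y'-x\|\ge\kappa'h(p')\ge\kappa'\|y-x\|$ for all $y\in Y$. Also $\|y'-x\|\ge t-a\ge(\kappa'-1)a_0$. So $x$ resolves every pair in $Y\times Y'$.

*Step 4: one query set for all $V'$.* We take a union bound over small witnesses, in the spirit of Kleitman and Winston (1982). Let $\ell=\lceil2Nk/w^2\rceil=O(\Lambda^2K^3H)$. Call a tuple in $W^\ell$ a *witness* if, for $p$ drawn from $\mu/\mu(\Omega)$, some center in the list of $p$ resolves a pair from the tuple with probability at least $1/(34\Lambda K)$.

For each useful $p$, a uniformly random $\ell$-tuple from $V'$ meets both $Y$ and $Y'$ with probability at least $1-2e^{-2}>1/2$. A random $p$ is useful with probability at least $H/M=1/(17\Lambda K)$. By averaging, $V'$ contains a witness.

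Draw $\lceil34\Lambda K(1+\ell\ln N)\rceil$ independent points $p$, and take all centers in their lists. A given witness has no resolved pair with probability at most $e^{-1}N^{-\ell}$. There are at most $N^\ell$ witnesses, so some outcome resolves a pair in every one. The number of centers is $O(\Lambda^4K^5H\ln(2N))$. ∎

We now modify Algorithm 1. Let
$$K=(b/C)^{n/6},\qquad \eta=a_0\min\Big\{1,\frac{(1-\kappa/\kappa')(\kappa'-1)}{2(\kappa+1)}\Big\},$$
and start from a maximal $\eta$-separated subset $V$ of $\mathbb B\cap B(z,R)$. Its size is at most $\Gamma^n$, where $\Gamma=1+2R/\eta$ depends only on $\kappa$ and $b$.

In an iteration with $N=\#V$, take $k$ as in Lemma 5. Remove clusters until none remains, adding a representative of each to $P$. There are at most $8KH$ of them. Query these representatives and the set given by Lemma 5 for the remaining candidates. Keep a remaining candidate $y$ only if
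$$F(x)-\eta\le\|x-y\|\le\kappa F(x)+\eta\tag{5}$$
at every queried $x$. The values $F(x)$ are available because $f(x^*)$ is known.

Two kept candidates satisfy $\|x-y'\|\le\kappa\|x-y\|+(\kappa+1)\eta$. If $x$ resolved them, we would have
$$(1-\kappa/\kappa')(\kappa'-1)a_0\le(\kappa+1)\eta,$$
contrary to the choice of $\eta$. So fewer than $N/K$ candidates are kept, and $V$ is empty after at most
$$T_0=\left\lceil\frac{6\ln\Gamma}{\ln(b/C)}\right\rceil\tag{6}$$
iterations. Each makes at most $n^{O(1)}K^5C^n=n^{O(1)}b^n/K$ queries, which is at most $m$ for large $n$.

A candidate within $\eta$ of $x^*$ always passes (5), so it is eventually removed in a cluster. As in Theorem 2, the best point of $P$ is within $R/2$ of $x^*$. Repeating the phase proves part 2. ∎

### Proofs of Theorem 4 and Corollary 3

*Upper bound.* Let $V$ be the set of all $y\in\mathbb B$ for which every answer so far is valid. For distinct $y,y'\in V$, no queried point lies in $A(y,y')$. Fix $b'\in(c,b)$. We give two ways to reduce the diameter of $V$ in one iteration, for large $n$.

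First, suppose that $V$ lies in a ball of radius $R$, which we translate to the origin. Put $a=R/\sqrt{b'^2-1}$. Query the centers of a cover of $B(0,\sqrt{R^2+a^2})$ by balls of radius $a$. By Rogers' bound, this takes $O(n^{5/2}b'^n)\le m$ queries.

Suppose that two surviving points have distance $2sa'$ with $a'>a$. Their midpoint $v$ satisfies $\|v\|^2\le R^2-s^2a'^2$. One of their two Apollonius centers $v\pm ca'u$ therefore has norm at most $\sqrt{R^2+a'^2}$. Since
$$\sqrt{R^2+a'^2}-\sqrt{R^2+a^2}<a'-a,$$
that center is at distance less than $a'$ from a query, a contradiction. So the new diameter is at most $2sR/\sqrt{b'^2-1}$.

Second, suppose that $V$ has diameter at most $D$ and $b'>2$. Put $a=D/(2(b'-2))$, and take an $(a/n)$-net of $V+a\mathbb B$ with $e^{O(n\ln n)}$ points. By the isodiametric inequality, $V+2a\mathbb B$ has volume at most $\omega(b'a)^n$. A uniform point of this set is within $(1-1/n)a$ of a given net point with probability at least $b'^{-n}/4$. By a union bound, $V+a\mathbb B$ can be covered by $O(b'^nn\ln n)\le m$ balls of radius $a$. Query their centers.

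If $y,y'\in V$ and $\|y-y'\|>2sa$, Lemma 1 shows that $A(y,y')$ contains $B(y+(a/\kappa)u,a)$. This ball contains a query, so the two points cannot both survive. The new diameter is at most $2sa=sD/(b'-2)$.

Now take $b'$ arbitrarily close to $b$. The first method gives diameter $2\rho+o(1)$ after one iteration. In each later iteration, the first method with Jung's theorem multiplies the diameter bound by $\sqrt2\rho+o(1)$. If $b>2$, the second multiplies it by $s/(b-2)+o(1)$. A final application of Jung's theorem gives the claimed error.

*Lower bound.* Fix $b'>b$, and put $\sigma=s/\sqrt{b'^2-1}<1$ and $\zeta=\min\{1,\sqrt2\sigma\}$. Let $e_1,\dots,e_n$ be a uniformly random orthonormal basis. Define
$$z_j=\sqrt{1-\sigma^2}\sum_{i=1}^j\sigma^{i-1}e_i\qquad(0\le j<T),$$
$$y_i=z_{T-1}+\sigma^{T-1}\big(\sqrt{1-\zeta^2}\,e_T+\zeta e_i\big)\qquad(T<i\le n).$$
Then $\|y_i-z_j\|=\sigma^j$, and $y_i-z_j$ is orthogonal to $e_1,\dots,e_j$. In particular, $y_i\in\mathbb B$.

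We may assume that no query is repeated. In iteration $j<T$, give the answer
$$F(x)=\sqrt{\frac{2(\|x-z_j\|^2+\sigma^{2j})}{1+\kappa^2}}.$$
Its square equals $(\|x-y_i\|^2+\|x-(2z_j-y_i)\|^2)/(1+\kappa^2)$. So it is valid for $y_i$ unless $x$ lies in one of the two Apollonius balls of the pair $y_i,\,2z_j-y_i$. In iteration $T$, answer $\min_i\|x-y_i\|$. This is valid for every $y_i$ unless $x$ lies in some $A(y_i,y_{i'})$.

The queries of iteration $j$ depend only on $e_1,\dots,e_{j-1}$. Condition on these vectors, and let $R=\sigma^{j-1}$. Each pair relevant to this iteration lies on the sphere of radius $R$ about $z_{j-1}$, and its two points are at distance at most $2\sigma R$. By Lemma 1, each of its Apollonius balls has radius $a\le\sigma R/s$, and the center is at distance $\sqrt{R^2+a^2}$ from $z_{j-1}$. The direction of that center is uniform in the orthogonal complement of $e_1,\dots,e_{j-1}$. By Lemma 2, the ball contains a fixed query with probability at most
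$$\Big(\frac a{\sqrt{R^2+a^2}}\Big)^{n-j}\le b'^{\,T-n}.$$

There are at most $n^2$ relevant balls per iteration. With probability at least $1-Tn^2b^nb'^{\,T-n}=1-o(1)$, all answers are therefore valid for all $y_i$. Fix such a basis. For each $i$, extending the answers by $\|x-y_i\|$ gives a member of the class with minimizer $y_i$ and the same transcript.

The points $y_i$ form a regular simplex with circumradius $\sigma^{T-1}\zeta\sqrt{1-1/(n-T)}$. The output is at least this far from one of them. Letting $n\to\infty$ and then $b'\downarrow b$ proves the lower bound.

*Randomized algorithms with $T=1$.* Choose $I$ uniformly from $\{2,\dots,n\}$, and fix in advance the function
$$F(x)=\max\big\{\min_i\|x-y_i\|,\ \|x-y_I\|/\kappa\big\}.$$
It satisfies (1) with $x^*=y_I$. With probability $1-o(1)$, the run agrees with the run on $\min_i\|x-y_i\|$, which does not depend on $I$.

Fix $r<\zeta$. A ball of radius $r$ can contain $h$ of the vertices only if $\zeta^2(1-1/h)\le r^2$, so it contains $O(1)$ of them. The probability of error at most $r$ is thus $o(1)$. Taking $b'$ close to $b$ completes the proof of Theorem 4.

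For Corollary 3, Theorem 4 gives $E_n(T)\ge\rho^T-o(1)$, and $\ln(1/\rho)=\Theta(\Delta)$ as $\Delta\to0$. In (6), we have $\ln(b/C)=\Theta(\Delta)$ and $\kappa'-\kappa=\Theta(\Delta)$, so $\Gamma=O(1/\Delta)$. These estimates give the two bounds. ∎
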